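\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{nota}{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\N}{\widetilde{N}}
\newcommand{\Dt}[1]{\widetilde{D}^{(#1)}(u_n)}
\newcommand{\fim}{\hfill$\square$}

\begin{document}

\title{Local dependence conditions for upcrossings in heavy-tailed linear models: sharp run lengths and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The runs estimator of the upcrossings index $\eta$ with run length $k$ is justified by a local dependence condition $\Dt{k}$. Martins and Sebasti\~ao (2015) proposed to find an admissible $k$ by an empirical check. We show how far this method can go in linear models with Pareto innovations.

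For an AR(2) process with roots $e^{-\delta\pm2\pi \mathrm{i}\beta}$ and $\beta$ irrational, we bound the least admissible $k$ from both sides through the continued fraction of $\beta$. For almost every $\beta$ it is $\delta^{-1/3+o(1)}$ as $\delta\to0$, although the period stays fixed. For badly approximable $\beta$, the limit of the estimator is $\eta$ times a factor of exact order $1+1/(\delta k^3)$.

We then turn to the check. In an explicit one-parameter ARMA family there is no consistent test for the existence of an admissible $k$. For a known ARMA model with rational coefficients, deciding whether $\eta=1$ is equivalent to the Positivity Problem for linear recurrences. For state space models of dimension 14 with random coefficients, every condition $\Dt{k}$ is undecidable, even when condition $D^{(3)}(u_n)$ for exceedances is known to hold. If larger dimensions and Gaussian observation noise are allowed, no algorithm approximates $\eta$ within a fixed error smaller than $1/2$.

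\section{Introduction}

Extreme observations of a time series tend to arrive in groups. The extremal index $\theta$ measures the grouping of exceedances of a high level, and the upcrossings index $\eta$ of Ferreira (2006) \cite{fer} does the same for upcrossings. To estimate either index by counting groups, one must decide how far apart two events of the same group can be.

Let $\mathbf{X}=\{X_t\}$ be stationary with infinite right endpoint. All sequences of levels in this paper tend to $+\infty$. Given a level $u_n$, let $\N_{i,j}$ be the number of $t\in[i,j]$ with $X_t\le u_n<X_{t+1}$. The process has upcrossings index $\eta$ if, for each $\nu>0$, there are levels such that
\begin{equation}\label{eta}
nP(X_1\le u_n<X_2)\to\nu\qquad\text{and}\qquad P(\N_{1,n}=0)\to e^{-\eta\nu}.
\end{equation}
The same definition with exceedances $\{X_t>u_n\}$ in place of upcrossings gives $\theta$.

Let $\alpha_{n,l}$ be the strong mixing coefficient, at lag $l$, of the indicators $\ind_{\{X_t>u_n\}}$, $1\le t\le n$. These are the coefficients of condition $\Delta(u_n)$ of Hsing {\it et al.} (1988) \cite{hhl}. Condition $\Dt{k}$, $k\ge2$, of \cite{fer} requires that, for the levels in (\ref{eta}),
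\begin{equation}\label{Dk}
nP(X_1\le u_n<X_2,\ \N_{3,k}=0,\ \N_{k+1,r_n}>0)\to0
\end{equation}
for some $r_n=[n/k_n]$ and $l_n\geq1$ with $k_n\to\infty$, $k_nl_n/n\to0$ and $k_n\alpha_{n,l_n}\to0$. It says that successive upcrossings of one cluster are less than $k$ steps apart. Condition $D^{(k)}(u_n)$ of Chernick {\it et al.} (1991) \cite{chm} is the analogue for exceedances:
$$nP\Big(X_1>u_n\ge\max_{2\le t\le k}X_t,\ \max_{k<t\le r_n}X_t>u_n\Big)\to0.$$
We call $k$ {\it admissible} if $\Dt{k}$ holds. We write $k^*$ for the least admissible $k\geq2$, and $k^*=\infty$ if there is none.

Sebasti\~ao {\it et al.} (2013) \cite{seb} studied a runs estimator of $\eta$ under $\Dt{3}$. Martins and Sebasti\~ao (2015) \cite{ms} extended it to the family
$$\widehat{\eta}^{R|k}_n(u)=\frac{\sum_{i=1}^{n-k}\ind_{\{\N_{i,i+k-3}=0,\ X_{i+k-1}\le u<X_{i+k}\}}}{\sum_{i=1}^{n-1}\ind_{\{X_i\le u<X_{i+1}\}}},\qquad k\ge3.$$
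They select $k$ by looking for small values of the proportions
$$p^{(k)}(u,r)=\frac{\sum_{i=1}^{n-r}\ind_{\{X_i\le u<X_{i+1},\ \N_{i+2,i+k-1}=0,\ \N_{i+k,i+r-1}>0\}}}{\sum_{i=1}^{n-1}\ind_{\{X_i\le u<X_{i+1}\}}}.$$
They recommend this check for data, and also for known models, for which they describe a direct verification of (\ref{Dk}) as cumbersome. For one of their examples they found no admissible $k$.

\begin{ex}\label{ex1}
{\rm For the process $X_t=0.93X_{t-1}-0.86X_{t-2}+Z_t$, the proportions computed in \cite{ms} suggest that $k=3,4,5$ are not admissible. The innovation law is not specified there. For Pareto innovations of any index $\alpha$, we show in the appendix that $k^*=8$. The estimators with $k\le6$ converge to $1$, whereas $\eta<1/(1+0.63^\alpha)$.}
\end{ex}

In this example $k^*$ is close to the period of the oscillation, which is about 6. We ask how large $k^*$ can be in simple models, and whether the empirical check can be improved into a reliable one.

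The closest earlier work concerns exceedances. Davis and Resnick (1985) \cite{dr} described the clusters of heavy-tailed linear processes, and Chernick {\it et al.} (1991) \cite{chm} examined $D^{(k)}(u_n)$ for such processes. Graphical checks of $D^{(k)}(u_n)$ are due to S\"uveges (2007) \cite{suv} and Ferreira and Ferreira (2018) \cite{ff}. Cai (2019) \cite{cai} estimated consistently the least $k$ for which $D^{(k)}(u_n)$ holds, given an upper bound for it. We know of no earlier growth rate for the run length, and of no impossibility result for checking either family of conditions. Baeumer and Kresin (2026) \cite{bk} recently proved that stationarity of certain Hawkes processes is undecidable. Our models, in contrast, are stationary by construction and forget their past at a known exponential rate.

In Section 2 we determine the growth of $k^*$ for lightly damped AR(2) processes with Pareto innovations. Unless the period is rational, no fixed run length serves all dampings. In Section 3 we prove the impossibility results: for tests within an ARMA family, and for algorithms that are given a model with random coefficients. For known ARMA models we prove a hardness result, not undecidability. Section 4 concludes, and the proofs are collected in the appendices.

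\section{The least admissible run length}

\subsection{Heavy-tailed linear models}

Fix $\alpha>0$. Let $\{Z_t\}$, $\{W_t\}$ and $\{\xi_t\}$ be independent i.i.d.\ sequences, where $P(Z_t>z)=z^{-\alpha}$ for $z\ge1$, $W_t$ is standard normal, and the {\it regime} $\xi_t$ is uniform on $\{1,\dots,h\}$. We consider the stationary solution of
\begin{equation}\label{model}
Y_t=A_{\xi_t}Y_{t-1}+bZ_t,\qquad X_t=c^\top Y_t+\sigma W_t.
\end{equation}
Here $b,c\in\mathbb{R}^d$ and $\sigma\ge0$. The $d\times d$ matrices $A_1,\dots,A_h$ are such that every product of $j$ of them has norm at most $C\varrho^j$, for some $\varrho\in(0,1)$. We assume that $c^\top b\neq0$ or $\sigma>0$. The {\it impulse response} is
$$\Psi_j=c^\top A_{\xi_j}\cdots A_{\xi_1}b\quad(j\ge0),\qquad \Psi_j=0\quad(j<0).$$
By an ARMA model we mean the case $h=1$, $\sigma=0$, $\Psi_0>0$, that is, a causal ARMA process $X_t=\sum_{j\ge0}\Psi_jZ_{t-j}$.

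For $x>0$ let $U(x)=\{j:\Psi_{j-1}\le x<\Psi_j\}$, a finite set. A {\it gap} is a difference between two successive elements of $U(x)$, and $G_k(x)$ is the number of gaps of size at least $k$. With $\mu(dx)=\alpha x^{\alpha-1}dx$ on $(0,\infty)$, put
$$I=E\Big[\max_j(\Psi_j^+)^\alpha\Big],\qquad H_k=E\int G_k(x)\,\mu(dx),\qquad \eta_k=\frac{I+H_k}{I+H_2}.$$
The next result is our tool. It rests on the familiar principle that each cluster is caused by one large innovation, as in \cite{dr} and Resnick and Willekens (1991) \cite{rw}.

\begin{teo}\label{crit}
Suppose that $\mathbf{X}$ is given by (\ref{model}) and that $I>0$.
\begin{enumerate}
\item[\rm(a)] Condition $\Delta(u_n)$ holds, $\eta=I/(I+H_2)$ and $\theta=I/E\sum_j(\Psi_j^+)^\alpha$.
\item[\rm(b)] Condition $\Dt{k}$ holds if and only if $\eta_k=\eta$. This happens if and only if no level $x>0$ and no sequence of regimes produce a gap of size at least $k$. The criterion in terms of gaps also applies to $D^{(k)}(u_n)$, with $\{j:\Psi_j>x\}$ in place of $U(x)$.
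\item[\rm(c)] Let the integers $s_n$ satisfy $s_n/\log n\to\infty$ and $s_n/n\to0$. Let $v_n$ be either the level with $nP(X_1>v_n)=s_n$ or the order statistic $X_{n-s_n:n}$. Then, for fixed $3\le k\le r$,
$$\widehat{\eta}^{R|k}_n(v_n)\xrightarrow{P}\eta_k\qquad\text{and}\qquad p^{(k)}(v_n,r)\xrightarrow{P}\eta_k-\eta_r.$$
\end{enumerate}
\end{teo}

Thus $\eta_k/\eta=1+H_k/I$ is the factor by which the runs estimator overestimates $\eta$, and by which it underestimates the mean cluster size $1/\eta$.

\subsection{Autoregressions of order two}

Let $\delta>0$ and $0<\beta<1/2$, and consider the process with damping $\delta$ and period $1/\beta$,
\begin{equation}\label{ar2}
X_t=2e^{-\delta}\cos(2\pi\beta)X_{t-1}-e^{-2\delta}X_{t-2}+Z_t.
\end{equation}
For irrational $\beta$, let $1=q_0<q_1<\cdots$ be the denominators of the convergents of $\beta$, and let
$$Q(y)=\max\{q_{i+1}:\ q_i^2q_{i+1}\le y\},\qquad y\ge q_1.$$

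\begin{teo}\label{main}
Let $\mathbf{X}$ be given by (\ref{ar2}) with $\beta$ irrational, and let $i\ge0$.
\begin{enumerate}
\item[\rm(a)] If $2\le k\le q_{i+1}/17$, then
$$\frac{\eta_k}{\eta}\ge1+2^{-\alpha}\left\lfloor\frac1{100\,\delta\,q_i^2q_{i+1}}\right\rfloor.$$
\item[\rm(b)] If $q_i\ge12$ and $\delta\,q_i^2q_{i+1}\ge76$, then $k^*\le3q_i$.
\end{enumerate}
Consequently, for all sufficiently small $\delta$,
\begin{equation}\label{two}
\frac1{17}\,Q\Big(\frac1{100\,\delta}\Big)<k^*\le3\,Q\Big(\frac{76}{\delta}\Big).
\end{equation}
\end{teo}

The long gaps arise near the end of a cluster. There the oscillation barely reaches the level, so a crest is observed only if it falls very close to an integer time. Return times of a rotation to a fixed arc are classically described by continued fractions (Slater (1967) \cite{sla}). Here the arc shrinks as time passes, and this produces the product $q_i^2q_{i+1}$.

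\begin{coro}\label{expo}
In the setting of Theorem \ref{main}, let $\gamma=\limsup_i\log q_{i+1}/\log q_i\in[1,\infty]$.
\begin{enumerate}
\item[\rm(a)] With the values $0$ and $1$ when $\gamma=\infty$,
$$\liminf_{\delta\to0}\frac{\log k^*}{\log(1/\delta)}=\frac1{\gamma+2},\qquad\limsup_{\delta\to0}\frac{\log k^*}{\log(1/\delta)}=\frac{\gamma}{\gamma+2}.$$
In particular $k^*=\delta^{-1/3+o(1)}$ for Lebesgue almost every $\beta$.
\item[\rm(b)] If $\beta$ is badly approximable, that is, if $q_{i+1}/q_i$ is bounded, then $k^*$ is of exact order $\delta^{-1/3}$ as $\delta\to0$. Moreover there are $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that
$$c_1\Big(1+\frac1{\delta k^3}\Big)\le\frac{\eta_k}{\eta}\le c_2\Big(1+\frac1{\delta k^3}\Big)\qquad\text{for all }k\ge2,\ \delta>0.$$
\end{enumerate}
\end{coro}

\begin{nota}
{\rm Irrationality is needed. If $\beta$ is rational with denominator $q$, then $\Psi_{j+q}=e^{-q\delta}\Psi_j$ for $j\ge0$, so an exceedance at $j+q$ forces one at $j$. Runs of exceedances are shorter than $q$. Hence $k^*\le2q$ for every $\delta$.}
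\end{nota}

\section{Checking the local dependence conditions}

A gap between upcrossings includes the time spent above the level. For this reason $\Dt{k}$ can be far more restrictive than $D^{(k)}(u_n)$.

\begin{prop}\label{step}
Suppose that, in model (\ref{model}), $\Psi_j>\Psi_{j+2}$ for all $j\ge0$ and all sequences of regimes. Then $I>0$, condition $D^{(3)}(u_n)$ holds and, with $\sup\emptyset=0$,
$$k^*=2+\sup\{j\ge0:\ \Psi_j<\Psi_{j+1}\text{ for some sequence of regimes}\}.$$
\end{prop}

\begin{ex}[Seasonal AR(3) process]
{\rm Let $X_t=\frac14X_{t-1}+\frac12X_{t-2}-\frac18X_{t-3}+Z_t$. The autoregressive polynomial is $(1-z/4)(1-z^2/2)$, so
$$\Psi_{2m+1}=\tfrac14\Psi_{2m},\qquad\Psi_{2m+2}=\tfrac12\Psi_{2m}+16^{-m-1}\le\tfrac9{16}\Psi_{2m}.$$
Proposition \ref{step} applies, and $\Psi_{2m+1}<\Psi_{2m+2}$ for all $m$. Thus $D^{(3)}(u_n)$ holds but $k^*=\infty$, and $\eta_k>\eta$ for every $k$.}
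\end{ex}

\subsection{Checking from data}

Before choosing among the runs estimators, one would like to know whether any of them is consistent. For $\omega\in\Omega=[\pi/3,\pi/2]$, let $X_t=\sum_{j\ge0}\Psi_jZ_{t-j}$ with
\begin{equation}\label{fam}
\Psi_j=\sum_{i\ge j}2^{-i}\big(\sin^2((i+1)\omega)-8^{-i-1}\big).
\end{equation}
This is a linear combination of $2^{-j}$, $16^{-j}$ and $(e^{\pm2\mathrm{i}\omega}/2)^j$, so $\mathbf{X}$ is an ARMA process of order at most $(4,3)$. A test is a measurable function $\varphi_n(X_1,\dots,X_n)\in[0,1]$, read as the probability of rejecting the hypothesis $k^*<\infty$.

\begin{teo}\label{test}
Every process in the family (\ref{fam}) satisfies $D^{(3)}(u_n)$. Suppose that the tests $\varphi_n$ satisfy $\limsup_nE_\omega\varphi_n\le a$ at each $\omega$ with $k^*<\infty$. Then there is a dense $G_\delta$ subset of $\Omega$ on which $k^*=\infty$ and $\liminf_nE_\omega\varphi_n\le a$. In particular, no sequence of tests is consistent at every $\omega\in\Omega$.
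\end{teo}

No uniformity in $\omega$ is required of the tests, and the innovation law is known to them. The obstruction is topological, of the kind studied by Le Cam and Schwartz (1960) \cite{ls} and Dembo and Peres (1994) \cite{dp}. The set where $k^*=\infty$ has Lebesgue measure zero.

\subsection{Checking a known model}

We now suppose that the parameters of (\ref{model}) are rational and are given exactly to an algorithm. The index $\alpha$ is fixed but arbitrary.

The {\it Positivity Problem} asks whether all terms of a given rational linear recurrence sequence are nonnegative. The {\it Ultimate Positivity Problem} asks the same of all but finitely many terms. Both are coNP-hard. Ouaknine and Worrell (2014) \cite{ow} showed that an algorithm for either one, already at order 6, would settle open problems in Diophantine approximation. A recent preprint \cite{sk} decides Positivity for recurrences with simple roots, but we know of no algorithm for the general case.

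\begin{teo}\label{arma}
For ARMA models with rational coefficients and Pareto innovations:
\begin{enumerate}
\item[\rm(a)] for each fixed $k\ge2$, the Positivity Problem reduces to deciding $\Dt{k}$;
\item[\rm(b)] the Ultimate Positivity Problem reduces to deciding whether $k^*<\infty$;
\item[\rm(c)] deciding whether $\eta=1$ is Turing equivalent to the Positivity Problem.
\end{enumerate}
\end{teo}

With random coefficients we obtain an unconditional result. An instance of {\it Post's correspondence problem} consists here of five pairs $(e_i,f_i)$ of words over $\{1,2\}$. A solution is a nonempty sequence $i_1\dots i_m$ with $e_{i_1}\cdots e_{i_m}=f_{i_1}\cdots f_{i_m}$. Neary (2015) \cite{nea} proved that no algorithm decides whether such an instance has a solution.

\begin{teo}\label{undec}
From each instance one can compute a rational model (\ref{model}), with $h=5$, $d=14$, $\sigma=0$ and $\varrho=1/2$, which satisfies $D^{(3)}(u_n)$ and has the following property. If the instance has no solution, then $k^*=2$ and $\eta=1$. If it has a solution, then $k^*=\infty$ and $\eta<1$.

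Hence, for each $k\ge2$, no algorithm decides $\Dt{k}$ for these models, and none decides whether $k^*<\infty$.
\end{teo}

\begin{coro}\label{diag}
Let $r$ be any computable integer-valued function of the model. Then some model of Theorem \ref{undec} violates every condition $\Dt{k}$, although, at the levels of Theorem \ref{crit}(c),
$$p^{(k)}(v_n,r')\xrightarrow{P}0\qquad\text{for all }3\le k\le r'\le r.$$
\end{coro}

In the models of Theorems \ref{test} and \ref{undec} the bias $\eta_k-\eta$ is exponentially small in $k$. One might therefore hope that an algorithm could at least detect large biases. Once observation noise is allowed, it cannot.

\begin{teo}\label{gap}
Fix an integer $K\ge3$. From each instance one can compute a rational model (\ref{model}), with $h=5$, $d=7K^2$ and $\sigma=1$, which has the following property. If the instance has no solution, then $k^*=2$ and $\eta=\theta=1$. If it has a solution, then $I>0$ and $\eta=\theta\le1/K$, while $\eta_k=1$ for all $k\le K$.

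Hence, for each $\epsilon<1/2$, no algorithm computes $\eta$, or $\theta$, within $\epsilon$ for all rational models (\ref{model}) in which the index exists.
\end{teo}

The constant $1/2$ is optimal, because the answer $1/2$ always has error at most $1/2$.

\begin{nota}
{\rm Theorems \ref{undec} and \ref{gap} also cover procedures that simulate the model. Suppose a randomized algorithm always stops with the right verdict with probability at least $2/3$. Enumerating its coin tosses until one verdict has accumulated probability above $1/2$ gives a deterministic algorithm. There is no conflict with the consistency theorems of \cite{ms}, which do not say how high a level is high enough.}
\end{nota}

\begin{nota}
{\rm Under the hypothesis of Proposition \ref{step}, the difficulty lies in the declustering scheme. Counting clusters through exceedances, as in the runs estimator of $\theta$ of Hsing (1993) \cite{hs}, gives the estimator
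$$\sum_{i=1}^{n-2}\ind_{\{X_i>v_n\ge\max(X_{i+1},X_{i+2})\}}\Big/\sum_{i=1}^{n-1}\ind_{\{X_i\le v_n<X_{i+1}\}}.$$
By (\ref{lln}) below, it converges in probability to $I/(I+H_2)=\eta$ in all these models, including those with $k^*=\infty$.}
\end{nota}

\section{Conclusions}

For models with Pareto innovations we have located the limits of the runs method of \cite{ms}. An admissible run length exists for every AR(2) process with complex roots. For almost every period, however, it grows like $\delta^{-1/3+o(1)}$ as the damping $\delta$ vanishes. At order three there may be no admissible run length, even when $D^{(3)}(u_n)$ holds.

The empirical check cannot be improved into a test for the existence of an admissible run length that is consistent for all ARMA models. Nor can it be improved into a decision procedure for models with random coefficients. We do not know whether $\Dt{k}$ is decidable for rational ARMA models; a positive answer would solve the Positivity Problem.

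\appendix

\section{Proofs for Section 2}

The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Theorem \ref{crit}}

{\it Mixing.} This step does not use $I>0$. We have $X_t=\sigma W_t+\sum_{j\ge0}\Psi_j^{(t-j)}Z_{t-j}$, where $\Psi^{(s)}$ is the impulse response computed from $\xi_{s+1},\xi_{s+2},\dots$. For $l\geq1$, let $X_t^{(l)}$ be obtained by dropping the terms with $j\ge l$. It depends only on the variables $Z,W,\xi$ at times $t-l+1,\dots,t$. The dropped terms are bounded in absolute value by $R_{t,l}=C\sum_{j\ge l}\varrho^jZ_{t-j}$. With $\kappa=\varrho^{\alpha/2}$, for all $y>0$ and $l\ge0$,
\begin{equation}\label{rem}
P(R_{t,l}>y)\le\sum_{j\ge l}P\big(C\varrho^jZ_0>y(1-\varrho^{1/2})\varrho^{j/2}\big)\le C\kappa^ly^{-\alpha}.
\end{equation}
The term $\Psi_0Z_t+\sigma W_t$ has a bounded density and is independent of the rest of $X_t$, so $X_t$ has a bounded density. Put $\kappa_1=\kappa^{1/(1+\alpha)}$ and take $y=\kappa_1^l$ in (\ref{rem}). For every $u$,
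\begin{equation}\label{coup}
P\big(\ind_{\{X_t>u\}}\ne\ind_{\{X_t^{(l)}>u\}}\big)\le P(|X_t-u|\le y)+P(R_{t,l}>y)\le C\kappa_1^l.
\end{equation}
Hence $\alpha_{n,l}\le Cn\kappa_1^l$ for all levels, which gives $\Delta(u_n)$. The sequences $k_n=[\sqrt n]$ and $l_n=[\log^2n]$ are therefore allowed in (\ref{Dk}).

Suppose that $nP(X_1\le u_n<X_2)\to\nu$. Delete the last $l_n+1$ indices from each of the $k_n$ blocks of length $r_n$, and also the indices left over. The deleted indices carry an upcrossing with probability $O(k_nl_n/n)$, and what remains of the blocks factorizes up to $O(k_n\alpha_{n,l_n})$. So
\begin{equation}\label{block}
P(\N_{1,n}=0)=P(\N_{1,r_n}=0)^{k_n}+o(1).
\end{equation}
The same holds for exceedances when $nP(X_1>u_n)$ is bounded.

\medskip
{\it Finite windows.} Let $f$ be a function on $\{0,1\}^L$ that vanishes at the origin. We claim that, as $u\to\infty$,
\begin{equation}\label{loc}
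u^\alpha Ef\big((\ind_{\{X_t>u\}})_{t=1}^L\big)\to\Lambda(f):=\sum_{s\in\mathbb{Z}}E\int f\big((\ind_{\{\Psi_{t-s}>x\}})_{t=1}^L\big)\,\mu(dx).
\end{equation}
Let $V_l$ be the vector obtained from $(X_1,\dots,X_L)$ by dropping the $Z_s$ with $s\le-l$. Given the finitely many regimes involved, $V_l$ is a Gaussian vector plus a finite sum of independent Pareto multiples of fixed vectors. Two of the $Z_s$ exceed $\epsilon u$ with probability $O(u^{-2\alpha})$, and $u^\alpha P(u/Z_s\le x)=x^\alpha$ for $x\le u$. Hence $u^\alpha P(V_l/u\in\cdot)$ converges, on continuity sets bounded away from the origin, to the measure
$$\sum_{s>-l}E\,\mu\{x:(\Psi_{t-s}/x)_{t=1}^L\in\cdot\}.$$
As $l\to\infty$ these measures increase to a measure that is finite away from the origin and gives no mass to the hyperplanes $\{y_t=1\}$. By (\ref{rem}), the dropped terms exceed $\epsilon u$ in some coordinate with probability at most $CL\kappa^l(\epsilon u)^{-\alpha}$. Letting $u\to\infty$, $l\to\infty$ and $\epsilon\to0$, in this order, proves (\ref{loc}).

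Note that $E\,\mu\{x:U(x)\ne\emptyset\}=I$. The number of elements of $U(x)$ with no successor within distance $k-1$ is $\ind_{\{U(x)\ne\emptyset\}}+G_k(x)$, and the same is true for predecessors. Put $S=E\sum_j(\Psi_j^+)^\alpha$ and $J=I+H_2$. Then (\ref{loc}) gives
$$u^\alpha P(X_1>u)\to S,\qquad u^\alpha P(X_1\le u<X_2)\to J,$$
and, for fixed $k\ge2$,
\begin{equation}\label{pik}
u^\alpha\pi_k(u)\to I+H_k,\qquad\text{where }\pi_k(u)=P(X_1\le u<X_2,\ \N_{3,k}=0).
\end{equation}
Since $H_2\le S<\infty$, dominated convergence shows that $H_k\downarrow0$.

\medskip
{\it Long windows.} For $j\ge1$, the variable $X_j^{(j)}$ is independent of $X_0$. Thus (\ref{rem}) yields
$$P(X_0>u,X_j>u)\le P(X_0>u)P(X_j^{(j)}>u/2)+P(R_{j,j}>u/2)\le Cu^{-2\alpha}+C\kappa^ju^{-\alpha}.$$
It follows that $0\le u^\alpha(\pi_k(u)-\pi_r(u))\le Cru^{-\alpha}+C\kappa^k$ for $r\ge k$. Together with (\ref{pik}), this gives
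\begin{equation}\label{pir}
u^\alpha\pi_r(u)\to I\qquad\text{whenever }r\to\infty\text{ and }ru^{-\alpha}\to0.
\end{equation}

\medskip
{\it Parts (a) and (b).} The first limit in (\ref{eta}) is equivalent to $nu_n^{-\alpha}\to\nu/J$. Splitting according to the last upcrossing in a block, and using (\ref{pir}),
$$P(\N_{1,r_n}>0)=\sum_{i=1}^{r_n}\pi_i(u_n)\sim r_nIu_n^{-\alpha}.$$
Now (\ref{block}) gives $\eta=I/J$.

The left side of (\ref{Dk}) is $n(\pi_k(u_n)-\pi_{r_n}(u_n))$. Every allowed $r_n$ tends to infinity and is $o(n)$, so this tends to $\nu H_k/J$. Thus $\Dt{k}$ is equivalent to $H_k=0$, and so to $\eta_k=\eta$. A gap that occurs at level $x$ depends on finitely many regimes and persists on an interval $[x,x+\epsilon)$. Hence $H_k=0$ if and only if no gap of size at least $k$ ever occurs. The same argument with exceedances in place of upcrossings, and $S$ in place of $J$, proves the statements on $\theta$ and $D^{(k)}(u_n)$.

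\medskip
{\it Part (c).} We show that, for $f$ as in (\ref{loc}),
\begin{equation}\label{lln}
\frac1{s_n}\sum_{i=0}^{n-L}f\big((\ind_{\{X_{i+t}>v_n\}})_{t=1}^L\big)\xrightarrow{P}\frac{\Lambda(f)}{S}.
\end{equation}
For the deterministic level, the mean converges by (\ref{loc}). Replace $X_t$ by $X_t^{(l)}$, where $l$ is a large multiple of $\log n$. By (\ref{coup}) the sum changes by $o(1)$ in $L^1$. The new summands are $(l+L)$-dependent and have second moments $O(s_n/n)$. Their sum therefore has variance $O(s_n\log n)=o(s_n^2)$, which proves (\ref{lln}).

In particular, the deterministic level has $s_n+o_P(s_n)$ exceedances. The level $X_{n-s_n:n}$ has exactly $s_n$, because ties have probability zero. The two sets of exceedances are nested, so they differ in $o_P(s_n)$ indices, and each index affects at most $L$ summands. Hence (\ref{lln}) also holds for the order statistic.

The numerators of $\widehat\eta_n^{R|k}$ and $p^{(k)}$ have $\Lambda(f)=I+H_k$ and $\Lambda(f)=H_k-H_r$ respectively. Their common denominator has $\Lambda(f)=J$.\fim

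\subsection{Proof of Theorem \ref{main}}

The impulse response is $\Psi_{t-1}=e^{-\delta(t-1)}\sin(2\pi\beta t)/\sin(2\pi\beta)$, $t\ge1$. Write the level as $x=e^{-\delta(T-1)}/\sin(2\pi\beta)$ with $T$ real, and call the integer $t$ an {\it exceedance} if $\Psi_{t-1}>x$. Let $\|\cdot\|$ be the distance to the nearest integer. Then $t$ is an exceedance if and only if
\begin{equation}\label{arc}
1\le t<T\quad\text{and}\quad\|\beta t-\tfrac14\|<w(T-t),\qquad\text{where } w(s)=\frac1{2\pi}\arccos e^{-\delta s}.
\end{equation}
The function $w$ increases from $0$ to $1/4$, and
\begin{equation}\label{der}
w'=\frac{\delta}{2\pi\tan(2\pi w)}.
\end{equation}
Write $q=q_i$ and $q'=q_{i+1}$. We use two standard facts on convergents (Khinchin (1964) \cite{kh}).
\begin{enumerate}
\item[(F1)] We have $1/(2q')<\|q\beta\|<1/q'$, and $\|j\beta\|\ge\|q\beta\|$ for $1\le j<q'$.
\item[(F2)] For each $m$, any $q_m$ consecutive integers contain a $t$ with $\|\beta t-\frac14\|<3/(2q_m)$.
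\end{enumerate}
For (F2), recall that $\beta$ differs by less than $q_m^{-2}$ from a reduced fraction with denominator $q_m$. The $q_m$ points $\beta t$ therefore lie within $1/q_m$ of the $q_m$ distinct points of a regular grid on the circle.

\medskip
{\it Part (a).} Here $q'\ge34$. Put $\zeta=\max\{2/q',\,1/(32q)\}\le1/17$, and let $x\le1/(2\sin2\pi\beta)$. Then $w(T-1)\ge1/6>2\zeta$. So the real interval
$$\mathcal{T}=\{t:\ \zeta\le w(T-t)\le2\zeta\}$$
lies in $[1,T)$. By (\ref{der}), its length is
$$\frac{2\pi}{\delta}\int_\zeta^{2\zeta}\tan(2\pi y)\,dy\ge\frac{6\pi^2\zeta^2}{\delta}\ge\frac1{20\,\delta q^2}.$$
By (F2), any $q'$ consecutive integers of $\mathcal{T}$ contain an exceedance. We claim that any $3q'$ consecutive integers of $\mathcal{T}$ contain $k$ consecutive non-exceedances.

Suppose first that $q'\le64q$, so that $\zeta=2/q'$. For exceedances in $\mathcal{T}$, the points $\beta t$ lie in an open arc of length $8/q'$. By (F1), the points given by $q'$ consecutive integers are more than $1/(2q')$ apart. At most 16 of these integers are therefore exceedances. The same integers contain 17 disjoint stretches of length $k$, so one stretch has no exceedance.

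Suppose next that $q'>64q$, so that $\zeta=1/(32q)$. Put $y_t=q(\beta t-\frac14)$ modulo 1. An exceedance in $\mathcal{T}$ satisfies $\|y_t\|<1/16$. By (F1), $y_t$ moves round the circle in equal steps of length between $1/(2q')$ and $1/q'$. Among the first $2q'$ of our integers, some $t$ therefore has $y_t$ within $1/q'$ of $1/2$. Then $y_t,\dots,y_{t+k-1}$ all lie within $k/q'\le1/17$ of $1/2$, so none of these times is an exceedance. This proves the claim.

The interval $\mathcal{T}$ contains $M=\lfloor1/(100\,\delta q^2q')\rfloor$ disjoint segments of $5q'$ consecutive integers. Each segment contains, in this order, an exceedance, $k$ consecutive non-exceedances and another exceedance. So each contains an upcrossing that ends a gap of size at least $k$. Thus $G_k(x)\ge M$ for all $x\le1/(2\sin2\pi\beta)$, and $H_k\ge M(2\sin2\pi\beta)^{-\alpha}$. Since $I\le(\sin2\pi\beta)^{-\alpha}$, part (a) follows.

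\medskip
{\it Part (b).} Let $t>2q$ be an exceedance and put $s=T-t$. We show that there is an exceedance in $[t-2q,t-1]$.

If $w(s+q)\ge3/(2q)$, apply (F2) to the integers $t-2q+1,\dots,t-q$. Otherwise $2\pi w<3\pi/q\le\pi/4$ on $[s,s+q]$. There $\tan(2\pi w)\le12/q$, and (\ref{der}) gives
$$w(s+q)-w(s)\ge\frac{\delta q^2}{24\pi}>\frac1{q'}>\|q\beta\|,$$
because $24\pi<76$. By (\ref{arc}), $t-q$ is then an exceedance.

Next, along a run of $m$ consecutive exceedances the points $\beta t$ stay in the arc $(0,1/2)$, and they advance in steps $\beta<1/2$. Since $q_1=\lfloor1/\beta\rfloor$,
\begin{equation}\label{run}
m-1<\frac1{2\beta}<q_1\le q.
\end{equation}
A gap is the sum of such an $m-1$ and the distance between two successive exceedances. Every gap is thus smaller than $3q$, and $k^*\le3q$.

\medskip
Finally, let $\delta$ be small. Apply (a) with $q_{i+1}=Q(1/(100\delta))$ and $k=\lfloor q_{i+1}/17\rfloor$. This $k$ is not admissible, which gives the lower bound in (\ref{two}). For the upper bound apply (b) with $q_i=Q(76/\delta)$; the inequality $\delta q_i^2q_{i+1}>76$ holds by maximality.\fim

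\subsection{Proof of Corollary \ref{expo}}

(a) For $q_i^2q_{i+1}\le y<q_{i+1}^2q_{i+2}$ we have $Q(y)=q_{i+1}$. On this interval $\log Q(y)/\log y$ decreases
$$\text{from}\quad\frac{\log q_{i+1}}{2\log q_i+\log q_{i+1}}\quad\text{to}\quad\frac{\log q_{i+1}}{2\log q_{i+1}+\log q_{i+2}}.$$
Its upper and lower limits are therefore $\gamma/(\gamma+2)$ and $1/(\gamma+2)$, and (\ref{two}) transfers them to $k^*$. By the Borel--Cantelli lemma, for almost every $\beta$ and each $\epsilon>0$, the inequality $\|q\beta\|<q^{-1-\epsilon}$ has finitely many solutions. Then $\gamma=1$ by (F1).

(b) Here $Q(y)$ is of exact order $y^{1/3}$, which gives the order of $k^*$. For the lower bound on $\eta_k/\eta$, take the least $i\ge0$ with $q_{i+1}\ge17k$. Then $q_i^2q_{i+1}\le Ck^3$, and Theorem \ref{main}(a) applies.

For the upper bound, suppose first that $k$ is large. Let $q$ be the largest denominator with $q\le k/2$. Then $q\ge k/C$ and $q\ge12$. If an upcrossing at $t>q$ has $w(T-t)\ge3/(2q)$, then (F2) gives an exceedance in $[t-q,t-1]$. By (\ref{run}), the gap ending at $t$ is then smaller than $2q\le k$. Gaps ending at $t\le q$ are also smaller than $k$.

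The upcrossings that end a gap of size at least $k$ therefore satisfy
$$0<T-t<w^{-1}\Big(\frac3{2q}\Big)\le\frac{C}{\delta k^2}.$$
They are at least $k$ apart, so $G_k(x)\le1+C/(\delta k^3)$ for every $x$. Hence $H_k\le I(1+C/(\delta k^3))$.

For the finitely many remaining $k$, use $I\ge1$ and $H_k\le\sum_j(\Psi_j^+)^\alpha\le C(1+1/\delta)$.\fim

\subsection{Proof of the claims in Example \ref{ex1}}

Here $\Psi_{t-1}$ is a positive multiple of $f(t)=e^{-\delta t}\sin\omega t$, where $e^{-2\delta}=0.86$ and $2e^{-\delta}\cos\omega=0.93$. The period $\tau=2\pi/\omega$ lies in $(6,6.02)$, and $f(t+\tau)=\lambda f(t)$ with $0.63<\lambda<0.64$. On $(0,\tau/2)$ the function $f$ is log-concave, with maximum at some $t_0\in(1.4,1.5)$. We have
$$f(t_0+y)/f(t_0)=e^{-\delta y}\big(\cos\omega y+(\delta/\omega)\sin\omega y\big).$$
This ratio exceeds $0.85$ at $y=\pm1/2$ and is below $0.57$ at $y=-0.9$.

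The set $\{t>0:f(t)>x\}$ consists of one interval in each of the first few periods. The interval in period $m\geq0$ starts at $m\tau+s_m$, where $0<s_m<t_0$ and $f(s_m)=x\lambda^{-m}$. For each interval but the last, $f(s_m)<0.64f(t_0)$, so the interval is longer than 1. The upcrossing times are therefore $\lfloor m\tau+s_m\rfloor+1$, except that the last may be missing.

If $s_{m+1}-s_m\ge0.9$, log-concavity would give $\lambda=f(s_m)/f(s_{m+1})\le f(t_0-0.9)/f(t_0)<0.57$, which is false. So successive starting points differ by a number in $(\tau,\tau+0.9)\subset(6,7)$, and every gap is 6 or 7. The number of gaps tends to infinity as $x\to0$, and $\tau>6$, so the gap 7 occurs. Thus $k^*=8$, and $H_k=H_2$ for $k\le6$.

Finally, $\max_j\Psi_j=\Psi_0=1$, $\Psi_3<0$ and $\Psi_6>0.63$. Hence $I=1$ and $H_2>0.63^\alpha$.\fim

\section{Proofs for Section 3}

\subsection{Proof of Proposition \ref{step}}

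The even and the odd terms of $\Psi$ decrease strictly to zero, so all terms with $j\geq0$ are positive. If $\Psi_j>x$ and $j\ge2$, then $\Psi_{j-2}>x$. This gives $D^{(3)}(u_n)$ by Theorem \ref{crit}(b).

A gap that ends at $j+1$ requires $j\geq1$ and $\Psi_j<\Psi_{j+1}$, and has size at most $j+1$. Conversely, suppose that $j\ge1$ and $\Psi_j<\Psi_{j+1}$. Each of $\Psi_0,\dots,\Psi_{j-1}$ exceeds $\Psi_j$ or $\Psi_{j+1}$, according to parity, and hence exceeds $\Psi_j$. At the level $x=\Psi_j$, the first two elements of $U(x)$ are then $0$ and $j+1$. Theorem \ref{crit}(b) completes the proof.\fim

\medskip
We shall use the following special case. Suppose that
\begin{equation}\label{pair}
\Psi_{2m}=4^{-m},\qquad\Psi_{2m+1}=4^{-m}(1+g_m),\qquad|g_m|\le\tfrac12,\qquad m\ge0.
\end{equation}
Both terms of the $m$th pair are at least $\frac124^{-m}$, and both terms of the next pair are at most $\frac384^{-m}$. So Proposition \ref{step} applies. Moreover, an upcrossing at $j\ge1$ forces $j=2m+1$ and $g_m>0$, and then all terms of the earlier pairs exceed the level. Hence {\it the gaps that occur are exactly the numbers $2m+1$ with $m\ge1$ and $g_m>0$.}

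\subsection{Proof of Theorem \ref{test}}

Put $a_j=\sin^2((j+1)\omega)-8^{-j-1}$, so that $\Psi_j-\Psi_{j+1}=2^{-j}a_j$. For $\omega\in\Omega$ and real $y$,
$$\sin^2y+\sin^2(y+\omega)=1-\cos\omega\cos(2y+\omega)\ge\tfrac12.$$
Therefore
$$2^j(\Psi_j-\Psi_{j+2})=a_j+\tfrac12a_{j+1}\ge\tfrac14-\tfrac18-\tfrac1{128}>0.$$
By Proposition \ref{step}, $D^{(3)}(u_n)$ holds, and $k^*=\infty$ exactly on
$$\Omega_\infty=\{\omega\in\Omega:\ \sin^2(m\omega)<8^{-m}\text{ for infinitely many }m\}.$$
This is a $G_\delta$ set. It is dense, because it contains the rational multiples of $\pi$ in $\Omega$. It is Lebesgue null by the Borel--Cantelli lemma, so its complement is dense too.

We next check that $\omega\mapsto E_\omega\varphi_n$ is continuous. Write
$$(X_1,\dots,X_n)^\top=B_\omega(Z_1,\dots,Z_n)^\top+V_\omega.$$
The matrix $B_\omega$ is triangular with diagonal $\Psi_0>0$ and is continuous in $\omega$. The vector $V_\omega$ depends only on $(Z_s)_{s\le0}$, and it is almost surely continuous in $\omega$ because $|\Psi_j|\le2^{1-j}$. Given $(Z_s)_{s\le0}$, the density of the sample under $\omega'$ thus converges almost everywhere to its density under $\omega$, as $\omega'\to\omega$. Scheff\'e's lemma and bounded convergence give the continuity.

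It follows that
$$\{\omega:\ \liminf_nE_\omega\varphi_n\le a\}=\bigcap_{m\ge1}\bigcup_{n\ge m}\{\omega:\ E_\omega\varphi_n<a+1/m\}$$
is a $G_\delta$ set. It contains $\Omega\setminus\Omega_\infty$, so it is dense. By Baire's theorem, its intersection with $\Omega_\infty$ is a dense $G_\delta$ set.\fim

\subsection{Proof of Theorem \ref{arma}}

Given a rational linear recurrence sequence $(a_m)_{m\ge0}$, compute an integer $B\geq1$ with $|a_m|\le B^{m+1}$ for all $m$. Put $g_m=0$ for $m<k$ and $g_{k+m}=-a_m/(2B^{m+1})$ for $m\geq0$, and define $\Psi$ by (\ref{pair}). The series $\sum_j\Psi_jz^j$ is a computable rational function over $\mathbb{Q}$ with no pole in $|z|<2$. It therefore defines an ARMA model.

If all $a_m$ are nonnegative, then $k^*=2$. Otherwise $k^*\ge2k+2$. Moreover, $k^*<\infty$ if and only if finitely many $a_m$ are negative. This proves (a) and (b). Since $\eta=1$ is equivalent to $H_2=0$, and so to $k^*=2$, it also proves one direction of (c).

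For the other direction, note that $k^*=2$ if and only if $\Psi^+$ is unimodal, that is, nondecreasing and then nonincreasing. Since $\Psi_0>0$ and an exponential bound for $\Psi$ can be computed, we can find an index $j_0$ at which $\Psi$ is largest. Check directly whether $\Psi^+$ is nondecreasing on $[0,j_0]$; if it is not, then $\eta<1$. If it is, ask whether the recurrence sequence $(\Psi_j-\Psi_{j+1})_{j\ge j_0}$ is nonnegative. If so, then $\eta=1$.

If not, search for the first $j_1\ge j_0$ with $\Psi_{j_1}<\Psi_{j_1+1}$. When $\Psi_{j_1}>0$, unimodality fails. When $\Psi_{j_1}\le0$, it holds if and only if $(-\Psi_j)_{j\ge j_1}$ is nonnegative, which is a second instance of the Positivity Problem.\fim

\subsection{Proofs of Theorem \ref{undec} and Corollary \ref{diag}}

We use the standard encoding of words by matrices, which goes back to Paterson (1970) \cite{pat}; see also Blondel and Canterini (2003) \cite{bc}. For $\mathbf{i}=i_1\dots i_m$, let $a$ and $a'$ be the integers with ternary expansions $e_{i_1}\cdots e_{i_m}$ and $f_{i_1}\cdots f_{i_m}$. The digits are 1 and 2, so $a=a'$ exactly when the two words agree.

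Appending an index $i$ changes $a$ and $a'$ by affine maps with integer coefficients. Hence the vector
$$v(\mathbf{i})=(1,\,a,\,a',\,a^2,\,aa',\,a'^2)^\top$$
satisfies $v(\mathbf{i}i)=M_iv(\mathbf{i})$ for computable integer $6\times6$ matrices $M_1,\dots,M_5$. The empty sequence gives $v_0=(1,0,\dots,0)^\top$. With $\ell=(1,0,0,-1,2,-1)^\top$ we have
$$\ell^\top v(\mathbf{i})=1-(a-a')^2.$$
For nonempty $\mathbf{i}$, this is positive if and only if $\mathbf{i}$ is a solution. Let $B=\max_i\|M_i\|_\infty\geq1$. Then $|\ell^\top v(\mathbf{i})|\le5B^m$.

Write vectors of $\mathbb{R}^7$ as $y=(y^0,\bar y)\in\mathbb{R}\times\mathbb{R}^6$. On $\mathbb{R}^7\times\mathbb{R}^7$ define
$$A_i(y,z)=\big(\tfrac14(z^0,M_i\bar z/B),\ y\big),\qquad b=\big((1,v_0),0\big),\qquad c^\top(y,z)=y^0+z^0+\tfrac1{10}\ell^\top\bar z.$$
A product of $j$ of these matrices has norm at most $4^{-\lfloor j/2\rfloor}$. The impulse response is (\ref{pair}), with
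$$g_m=\frac{\ell^\top v(\xi_2\xi_4\dots\xi_{2m})}{10B^m}.$$
So $D^{(3)}(u_n)$ holds, and the possible gaps are the numbers $2m+1$ for which there is a solution of length $m$.

If there is no solution, there is no gap, so $k^*=2$ and $\eta=1$. If there is a solution, its repetitions are solutions too. The gaps are then unbounded, so $k^*=\infty$ and $\eta<1$. Neary's theorem completes the proof of Theorem \ref{undec}.

For the corollary, some solvable instance must have no solution of length $m$ with $2m+1<r$. Otherwise a finite search would decide Post's problem. The model built from that instance has $k^*=\infty$ and no gap smaller than $r$. Thus $\eta_k=\eta_{r'}=1$ for $k\le r'\le r$, and Theorem \ref{crit}(c) applies.\fim

\subsection{Proof of Theorem \ref{gap}}

Keep the notation above and let $L=K^2$. On $(\mathbb{R}^7)^L$ define
$$A_i(y_0,\dots,y_{L-1})=\big((0,M_i\bar y_{L-1}/(2B)),\ y_0,\dots,y_{L-2}\big),\qquad b=\big((1,v_0),0,\dots,0\big),$$
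$$c^\top(y_0,\dots,y_{L-1})=\sum_{p=0}^{K-1}\big(\ell^\top\bar y_{pK}-y^0_{pK}\big),$$
and take $\sigma=1$. A product of $j$ of these matrices has norm at most $2^{-\lfloor j/L\rfloor}$. The impulse response is
$$\Psi_{mL+pK}=(2B)^{-m}\,\ell^\top v(\xi_L\xi_{2L}\dots\xi_{mL}),\qquad m\ge1,\quad0\le p<K,$$
and all other $\Psi_j$ vanish.

Suppose that the instance has a solution. Then $I>0$. The exceedances of any $x>0$ occur at multiples of $K$, so each is an upcrossing and all gaps are at least $K$. This gives $\theta=\eta$, and $\eta_k=1$ for $k\le K$. The exceedances come in groups of $K$, so $G_2(x)\ge K-1$ whenever $U(x)\ne\emptyset$. Hence $H_2\ge(K-1)I$ and $\eta\le1/K$.

Suppose that the instance has no solution. Then all $\Psi_j\le0$, so $X_t=W_t-V_t$, where $V_t\ge0$ and $\{V_t\}$ is independent of $\{W_t\}$. Let $\bar\Phi$ be the standard normal tail. For $j\ge1$,
$$P(X_0>u,\ X_j>u)\le P(X_0>u)\,\bar\Phi(u).$$
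In particular $P(X_1\le u<X_2)\sim P(X_1>u)$. If $C$ is a median of $V_0$, then for large $u$
$$P(X_0>u)\ge\tfrac12\bar\Phi(u+C)\ge\bar\Phi(u)^{3/2}.$$
Levels with $nP(X_1>u_n)\to\nu$ exist, since $X_1$ has a density, and they satisfy $\bar\Phi(u_n)=O(n^{-2/3})$. With $k_n=[\sqrt n]$ and $r_n=[n/k_n]$ we obtain
$$n\sum_{j=1}^{r_n}P(X_0>u_n,\ X_j>u_n)=O(n^{-1/6}).$$
This implies $\Dt{2}$. By Bonferroni's inequality, the probability that a block contains an upcrossing is asymptotic to $r_n\nu/n$, and so is the probability that it contains an exceedance. Then (\ref{block}) gives $\eta=\theta=1$.

Finally, given $\epsilon<1/2$, choose $K$ with $1-1/K>2\epsilon$. An approximation of either index within $\epsilon$ would separate the two cases, and so would decide Post's problem.\fim

\end{document}
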